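# Limits of conic formulations for mine production planning with stockpiling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mixing on a stockpile makes open pit mine production scheduling nonconvex, and stronger formulations aim to approach the convex hull of the feasible plans. For a single mixing equation over a polytope, this hull is known to be second-order cone representable. We show that such results cannot be extended to arbitrary horizons.

For a mine with two aggregates, one metal, unit capacities and 15 periods, the hull has no finite extended formulation using linear, second-order cone, semidefinite, exponential cone and power cone constraints. The obstruction also affects net present value (NPV). We construct one mine for which every relaxation of this kind that is fixed in advance, even with bounded integer variables, overestimates the optimal NPV for some processing cost and some decreasing, not necessarily geometric, sequence of discount factors.

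Finally, we show that every nonempty compact convex semialgebraic set is an affine image of a face of the hull of the aggregate tracking formulation, for a sufficiently large mine with unit capacities. All results concern exact formulations.

## 1 Introduction

Ore placed on a stockpile mixes with the ore already there and is later reclaimed at the average grade. Bley, Boland, Froyland and Zuckerberg [2] model this effect with bilinear constraints, obtaining the open pit mine production scheduling problem with a stockpile (OPMPSP+S). They tighten its natural formulation by tracking individual aggregates, discretising the reclaimed fraction and adding cutting planes. The remaining error is reduced by branching. It is natural to ask whether better variables and constraints could remove this error altogether.

Work on the closely related pooling problem gives some reason for hope. Santana and Dey [14] prove that the convex hull of the solutions of one quadratic equation in a polytope is second-order cone representable. Dey, Kocuk and Santana [4] convexify rank-one substructures of pooling models. Jalilian and Kocuk [9] obtain a second-order cone description for nonnegative rank-one matrices with bounded row, column and total sums, and test related relaxations on mining instances. Luedtke *et al.* [10] derive nonlinear convex relaxations from a single-pool substructure. These results convexify one mixing step at a time, whereas a stockpile performs many steps in succession.

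General convex sets need not have semidefinite formulations. The first semialgebraic counterexamples are due to Scheiderer [16]. Later examples include sets of separable quantum states (Fawzi [7]) and copositive cones (Bodirsky, Kummer and Thom [3]). A stockpile with one metal has much less structure to work with, since it carries only two numbers from each period to the next. We know of no earlier counterexample from stockpiling or pooling.

Our main contribution is to show that repeated mixing under capacity limits already rules out exact conic formulations. This holds with two aggregates and 15 periods, and it persists when exponential and power cones are allowed. The instances in [2] have 17 and 25 periods.

A planner might be content with a relaxation that is exact only for NPV objectives. On a larger fixed mine we rule this out as well, provided that the relaxation must serve all processing costs and all decreasing discount sequences. We then show that the hulls of aggregate tracking formulations are universal. Any family of cones that represents all of them represents every compact convex semialgebraic set.

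Our obstruction builds on Scheiderer's local sum-of-squares argument [16], in a form close to that of Fawzi [7]. We extend it to three-dimensional cones such as the exponential cone. We then realise it with the limited interaction between periods that a stockpile permits.

Section 2 recalls the model, Section 3 develops the obstruction, and Section 4 constructs the mines.

## 2 Problem description and conic relaxations

We use the model of [2]; its parameters are listed in Appendix A. The binary variable $x_{i,t}$ indicates that aggregate $i$ is exhausted by period $t$. The nonnegative variables $y_{i,t}$, $z^p_{i,t}$ and $z^s_{i,t}$ are the fractions mined, processed directly and stockpiled in that period. They satisfy

$$
x_{i,t-1}\le x_{i,t}\le\sum_{\tau\le t}y_{i,\tau}\le1,\qquad
\sum_{\tau\le t}y_{i,\tau}\le x_{j,t}\ \ (j\in\mathcal P(i)),\qquad
z^p_{i,t}+z^s_{i,t}\le y_{i,t}. \tag{1}
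$$

Let $o^p_t,a^p_t\ge0$ be the ore and metal reclaimed, and let $o^s_t,a^s_t\ge0$ be the amounts left behind. Within a period, reclamation precedes new arrivals. The remaining constraints are

$$
\sum_iR_iy_{i,t}\le M_t,\qquad \sum_iO_iz^p_{i,t}+o^p_t\le P_t, \tag{2}
$$

$$
o^s_{t-1}+\sum_iO_iz^s_{i,t-1}=o^s_t+o^p_t,\qquad
a^s_{t-1}+\sum_iA_iz^s_{i,t-1}=a^s_t+a^p_t, \tag{3}
$$

$$
a^p_t(o^s_t+o^p_t)=o^p_t(a^s_t+a^p_t). \tag{4}
$$

The stockpile starts empty, and $o^s_T=a^s_T=0$. We write $S_{NF}$ for the feasible set of this *natural formulation*. The objective is

$$
NPV=\sum_t\delta_t\Big[c\Big(a^p_t+\sum_iA_iz^p_{i,t}\Big)-p\Big(o^p_t+\sum_iO_iz^p_{i,t}\Big)-m\sum_iR_iy_{i,t}\Big].
$$

The *aggregate tracking formulation* adds the reclaimed and retained fractions $z^{s,p}_{i,t},z^{s,s}_{i,t}\ge0$ of each aggregate, and out-fractions $f_t\in[0,1]$, subject to

$$
z^{s,s}_{i,t-1}+z^s_{i,t-1}=z^{s,s}_{i,t}+z^{s,p}_{i,t},\qquad
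(1-f_t)z^{s,p}_{i,t}=f_tz^{s,s}_{i,t},\qquad
z^{s,s}_{i,1}=z^{s,p}_{i,1}=z^{s,s}_{i,T}=0. \tag{5}
$$

The ore and metal variables are the corresponding weighted sums. The feasible set $S_{AT}$ projects onto $S_{NF}$ [2, Proposition 3].

We call a set or function *definable* if it is definable, with real parameters, in the ordered real field with exponentiation. This structure is o-minimal [17]. We use two standard facts.

- Every definable family of nonempty sets has a definable selection [5].
- A definable function on a nonempty open set is analytic on some nonempty open subset. In one variable, it is analytic outside a finite set [6].

A set is *conic representable* if it is an affine image of $\mathcal A\cap\mathcal K$, where $\mathcal A$ is an affine space and $\mathcal K$ is a finite product of positive semidefinite cones and definable closed pointed convex cones in $\mathbb R^3$. This covers linear, second-order cone, semidefinite, exponential cone and power cone constraints, with any number of auxiliary variables.

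A *mixed-integer conic relaxation* of a set $S$ is a finite union of conic representable sets that contains $S$. Examples are the relaxations in [2] with any fixed discretisation, finite list of cuts and finite branching tree.

Conic representability is preserved by affine images and by intersection with polyhedra. It also passes to the convex hull of finitely many nonempty bounded representable sets. Indeed, write these sets as $\{\pi_jA:A\in\mathcal K_j,\ L_jA=b_j\}$ with $\pi_j$ linear. Their hull is

$$
\Big\{\sum_j\pi_jA_j:\ A_j\in\mathcal K_j,\ L_jA_j=\lambda_jb_j,\ \lambda\ge0,\ \sum_j\lambda_j=1\Big\},
$$

because boundedness forces $\pi_jA_j=0$ when $\lambda_j=0$.

We also use the following observation. If $S'\subseteq S$ is obtained by requiring equality in linear inequalities valid on $S$, then $\operatorname{conv}S'$ is the face of $\operatorname{conv}S$ defined by the same equations.

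## 3 An obstruction to conic representability

### 3.1 A polynomial with one mixed term

We need a positive polynomial that is not a sum of squares and whose variables interact as little as possible. Ahmadi, Dibek and Hall [1] showed that nonnegative polynomials of the form "separable plus quadratic" need not be sums of squares. The following example has a short direct proof.

**Lemma 1.** *There is a polynomial $r$ of degree six, with positive leading coefficient, such that*

$$F(U,V)=U^4+UV+r(V)$$

*is positive on $\mathbb R^2$ and is not a sum of squares of polynomials.*

*Proof.* Let $t_5$ be the Taylor polynomial of degree five of $V^{4/3}$ at $V=1$. The quotient $(|V|^{4/3}-t_5(V))/(V-1)^6$ is bounded. Hence $r_0=t_5+K(V-1)^6$ dominates $|V|^{4/3}$ for some $K>0$. By Young's inequality,

$$F_0=U^4-4UV+3r_0(V)\ge0.$$

Moreover, $F_0(V^{1/3},V)=O((V-1)^6)$ near $V=1$.

Suppose that $F_0=\sum_jH_j^2$. Give $U$ weight 3 and $V$ weight 2. Then each $H_j$ has weighted degree at most 6, so

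$$H_j=\alpha_jU^2+\ell_j(V)U+b_j(V)$$

with $\alpha_j$ constant and $\ell_j$ affine. Comparing the coefficients of $U^4$, $U^3$ and $U^2$ gives

$$\sum_j\alpha_j^2=1,\qquad \sum_j\alpha_j\ell_j=0,\qquad \sum_j\ell_j^2+2\sum_j\alpha_jb_j=0.$$

Thus $H:=\sum_j\alpha_jH_j=U^2-\frac12\sum_j\ell_j^2$, and $H^2\le F_0$ by the Cauchy–Schwarz inequality. It follows that

$$V^{2/3}-\tfrac12\sum_j\ell_j(V)^2=O(|V-1|^3).$$

This is impossible, since the second derivative of the left side at 1 is at most $-2/9$.

The sums of squares of bounded degree form a closed cone. Adding a small positive constant to $F_0$ therefore gives a positive polynomial outside this cone. Substituting $-V/4$ for $V$ yields $F$. □

We fix this $F$ for the rest of the paper.

### 3.2 Magnifying valid inequalities

Near a typical point, the slack of an inequality certified by a conic formulation looks like a sum of squares. The next proposition makes this precise. Its semidefinite case is essentially the argument of [16, 7], and its first step is the slack factorisation of Gouveia, Parrilo and Thomas [8].

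**Proposition 2.** *Let $D\subset\mathbb R^2$ be semialgebraic with nonempty interior, and let $\Phi$ be a semialgebraic map from $D$ into a conic representable set $\mathcal R$. Then $D$ has an interior point $(u_0,v_0)$ with the following property. Suppose that $a\ge1$ is an integer, that the affine functions $g_\varepsilon$ are nonnegative on $\mathcal R$, and that*

$$g_\varepsilon\big(\Phi(u_0+\varepsilon^aU,\ v_0+\varepsilon V)\big)$$

*converges locally uniformly to a polynomial as $\varepsilon\downarrow0$. Then this polynomial is a sum of squares.*

*Proof.* Write $\mathcal R=\pi(\mathcal A\cap\mathcal K)$, and replace $\mathcal K$ by its smallest face containing $\mathcal A\cap\mathcal K$. Faces of semidefinite cones are semidefinite cones, and proper faces of the three-dimensional factors are products of half-lines. So $\mathcal K$ retains its form, and $\mathcal A$ now meets its relative interior.

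By conic duality, every affine $g\ge0$ on $\mathcal R$ satisfies $g\circ\pi=b_0+\langle b,\cdot\rangle$ on $\mathcal A\cap\mathcal K$, where $b_0\ge0$ and $b$ is nonnegative on $\mathcal K$. Choose a definable map $A:D\to\mathcal A\cap\mathcal K$ with $\pi A=\Phi$.

A semidefinite factor contributes $\langle b_j,A_j\rangle=\|b_j^{1/2}A_j^{1/2}\|_F^2$. For a three-dimensional factor, choose a definable parametrisation of the boundary of a compact base. Every point of the cone is a nonnegative combination of two points on this curve, and we select such a combination definably. Consequently,

$$g\circ\Phi=\sum_kh_k^2+\sum_l\lambda_l\cdot(\psi_l\circ\varphi_l). \tag{6}$$

Here the numbers of terms and the definable real functions $\lambda_l\ge0$ and $\varphi_l$ do not depend on $g$. The $h_k$ lie in a fixed finite-dimensional space of definable functions on $D$. Each $\psi_l$ is nonnegative and lies in a fixed finite-dimensional space of definable functions of one variable.

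Pass to an open disc on which the first space and all $\lambda_l,\varphi_l$ are analytic. After shrinking the disc, we may assume the following.

- Each $\lambda_l$ is positive or identically zero. We discard the zero terms.
- Each $\varphi_l$ is constant, or has $\partial_v\varphi_l\ne0$ throughout, or has $\partial_v\varphi_l\equiv0$ and $\partial_u\varphi_l\ne0$ throughout.
- If $\varphi_l$ is nonconstant, the space containing $\psi_l$ consists of functions analytic on its range.

Let $(u_0,v_0)$ be the centre of this disc.

We need a compactness fact. A finite-dimensional space of analytic germs has a basis whose lowest weighted-homogeneous parts are linearly independent, namely any basis adapted to the filtration by weighted order. After magnification and division by suitable powers of $\varepsilon$, this basis converges locally uniformly to those parts. A magnified sequence that is bounded on the unit box therefore has bounded coefficients in the normalised basis. Hence a subsequence converges locally uniformly to a polynomial.

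Now apply (6) to $g_\varepsilon$. All terms are nonnegative, so each is locally bounded after magnification. Along a subsequence, each $h_k^2$ therefore converges to the square of a polynomial. A term with constant $\varphi_l$ converges along a subsequence to a nonnegative constant.

For every other term,

$$\varphi_l(u_0+\varepsilon^aU,v_0+\varepsilon V)=\varphi_l(u_0,v_0)+\varepsilon^e\big(\ell(U,V)+o(1)\big),$$

where $e\in\{1,a\}$ and $\ell$ is a nonzero linear form. By the intermediate value theorem, the functions $s\mapsto\psi_l(\varphi_l(u_0,v_0)+\varepsilon^es)$ are locally bounded. Along a subsequence they converge to a nonnegative univariate polynomial, which is a sum of squares. The term itself converges to a positive multiple of this polynomial evaluated at $\ell$. Adding the limits proves the claim. □

To check nonnegativity we use a simple test. Suppose that magnified functions converge locally uniformly to a positive polynomial. Suppose also that, on their whole magnified domains, they are at least

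$$c_0(U^4+V^6)-C_0, \tag{7}$$

with $c_0>0$ and $C_0$ independent of $\varepsilon$. Then they are nonnegative for all small $\varepsilon$. The bound (7) handles the outside of a fixed disc, and convergence handles the inside.

## 4 Limits of stronger formulations

### 4.1 Two aggregates

Our first mine has just two grades, and its plant is the bottleneck.

**Theorem 3.** *Let $M\ge1$ and $T\ge12M+3$. Consider two aggregates with different grades, tonnages $R_i=O_i\ge10M$ and no precedence constraints. Let $M_t=M$ and $P_t=1$ for all $t$. Then neither $\operatorname{conv}S_{NF}$ nor $\operatorname{conv}S_{AT}$ is conic representable.*

*Proof.* It suffices to treat $S_{NF}$. We select the plans that satisfy the following conditions.

- Aggregate 1 is mined at full capacity in periods 1 and 7.
- Aggregate 2 is mined at full capacity in periods 2–5 and 8–13.
- Nothing else is mined, and everything mined is stockpiled.
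- One tonne is reclaimed in each of periods 3–6 and 8–14.

These conditions impose equality in valid linear inequalities, so they define a face.

Put $b=M-1$, $u=o^s_2$ and $v=o^s_7$. The possible pairs $(u,v)$ form the polygon

$$D=\{M-1\le u\le M,\quad \max(0,u+4b-1)\le v\le u+4b\}.$$

Indeed, at most $v+7b\le12M-11$ tonnes remain after period 14, and there is time to reclaim them. Define

$$Q_k(u)=\prod_{j=0}^{k-1}(u+jb+M),\qquad \rho_k(u)=\frac{\prod_{j=0}^{k-1}(u+jb)}{Q_k(u)},$$

$$s=1-\rho_4(u),\qquad w=1-s\rho_1(v)>0.$$

The shares of aggregate 1 in the eleven prescribed reclamations are

$$\Phi(u,v)=\big(\rho_1(u),\dots,\rho_4(u),\ w,\ w\rho_1(v+b),\dots,w\rho_6(v+b)\big).$$

Because the two grades differ, these shares are affine functions of the variables $a^p_t$. If $\operatorname{conv}S_{NF}$ were representable, then so would be $\operatorname{conv}\Phi(D)$. Assume this, and take $(u_0,v_0)$ from Proposition 2.

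Let $L$ be the span of 1 and the coordinates of $\Phi$. The function $\rho_k$ has a pole at $-(k-1)b-M$ of higher order than any earlier $\rho_j$. Thus $\rho_0,\dots,\rho_k$ are linearly independent, and they span all quotients $q/Q_k$ with $\deg q\le k$. Set

$$\omega=\frac{w}{Q_6(v+b)},\qquad h=\frac{s}{Q_1(v)\,\omega}.$$

Since $s$ and $s\rho_1(v)=1-w$ belong to $L$, this space contains

$$\frac{q_4(u)}{Q_4(u)},\qquad \omega\,h\,q_1(v),\qquad \omega\,q_6(v) \tag{8}$$

for all polynomials $q_k$ of degree at most $k$. The functions $\omega>0$ and $h$ are smooth for $u,v\ge0$, and

$$\partial_uh=-\frac{Q_6(v+b)\,\rho_4'(u)}{Q_1(v)\,w^2}\ne0\qquad\text{for }u>0.$$

Let $\ell(v)$ be the tangent line of $h(u_0,\cdot)$ at $v_0$. With $U=(u-u_0)/\varepsilon$ and $V=(v-v_0)/\varepsilon$, define

$$
g_\varepsilon=\frac{Q_4(u_0)}{Q_4(u)}\,U^4+\frac{\omega(u,v)}{\omega(u_0,v_0)}\left[r(V)+V\,\frac{h(u,v)-\ell(v)}{\varepsilon\,\partial_uh(u_0,v_0)}\right].
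$$

By (8), $g_\varepsilon\in L$. As a function of $(U,V)$, it converges locally uniformly to $F$.

On $D$, both prefactors lie between positive constants, and $|h-\ell|\le C(|u-u_0|+|v-v_0|^2)$. For $\varepsilon\le1$, the last term in brackets is therefore $O(|UV|+|V|^3)$. Hence (7) holds, and $g_\varepsilon$ defines a nonnegative affine function on $\operatorname{conv}\Phi(D)$ for small $\varepsilon$. Proposition 2 now contradicts Lemma 1. □

The number of aggregates is best possible, since with one aggregate the mixing constraints can be replaced by linear equations. Two free parameters are also necessary, because the convex hull of a compact semialgebraic curve is semidefinite representable [15].

For $T\le3$, at most one equation in (4) is nontrivial. Applying [14] to each choice of the binary variables then shows that $\operatorname{conv}S_{NF}$ is second-order cone representable. We do not know the smallest horizon, between 4 and 15, at which conic representability fails.

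### 4.2 Net present value objectives

The inequalities used in Theorem 3 need not come from economically meaningful objectives. We now obtain the obstruction from NPV itself.

**Theorem 4.** *There is a fixed mine with one metal and one stockpile that has the following property. For every mixed-integer conic relaxation $\mathcal R$ of $S_{NF}$, there are $p\in(0,1)$ and $\delta_1>\dots>\delta_T>0$ such that, with $c=1$ and $m=0$,*

$$\sup_{\mathcal R}NPV>\max_{S_{NF}}NPV.$$

The idea is a form of Little's law. A stockpile that keeps $\mu$ tonnes while one tonne enters and leaves per cycle retains the fraction $u=\mu/(1+\mu)$ each time. The mean delay of an entering tonne is $\sum_{k\ge1}u^k=\mu$. Under linearly decreasing discount factors, the delay cost of adding marginal ore is therefore almost linear, and it can cancel the revenue from that ore. Small changes in the discount factors then control the shape of the objective.

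The following lemma provides this control.

**Lemma 5.** *There is $\tau>0$ such that the following holds for $e\in\{4,6\}$ and $I=[0,2/3]$. Suppose that $E$ and $E_k(u)-u^k$, for $1\le k\le e$, have $C^e(I)$-norm at most $\tau$. Let $q$ be a polynomial of degree $e$ with leading coefficient $1/100$ and all coefficients at most $1/4$ in absolute value. For each $u_0\in I$ there is a unique $\beta\in\mathbb R^e$ such that $G=E+\sum_k\beta_kE_k$ and $q$ have equal derivatives of orders $1,\dots,e$ at $u_0$. It depends continuously on $q$, satisfies $|\beta_k|\le1/2$, and gives*

$$G(u)-G(u_0)\ge q(u)-q(u_0)-\frac{(u-u_0)^e}{200}\qquad(u\in I).$$

*Proof.* When $E=0$ and $E_k=u^k$, the equations for $\beta$ form a triangular system whose inverse is bounded uniformly in $u_0$. Its solution is the vector of nonconstant coefficients of $q$. For small $\tau$ the system remains invertible, and its solution changes by $O(\tau)$. Hence $|\beta_k|\le1/2$, and $G^{(e)}=e!/100+O(\tau)\ge e!/200$ throughout $I$. Since $e$ is even, Taylor's theorem gives the inequality. □

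*Proof of Theorem 4.* We choose an integer $n\ge6$ sufficiently large, then $\sigma>0$ sufficiently small, and then $\eta\in(0,\sigma)$ sufficiently small. These choices will not depend on $\mathcal R$.

*The mine.* There are $2n$ cycles. Each consists of a mining period with $P_t=0$, followed by a processing period with $M_t=0$ and $P_t=1$. A final period has $M_t=0$ and $P_t=2n+2$. There are $2n+2$ aggregates with $R_i=O_i=1$. They form a precedence chain in the following order.

| Cycle | Grades of the scheduled aggregates |
|---|---|
| $1$ | $1+\eta$ (marginal), then $2$ |
| each of $2,\dots,n$ | $1+\sigma$ |
| $n+1$ | $1$ (marginal), then $2$ |
| each of $n+2,\dots,2n$ | $1+\sigma$ |

The mining capacity of each cycle equals its scheduled tonnage.

Let $d_1,\dots,d_{2n+1}$ be the discount factors of the processing periods. The other factors do not affect NPV and can be chosen to make $\delta$ strictly decreasing. We use only parameters satisfying

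$$d_1=1,\qquad 0<\theta_j:=d_j-d_{j+1}\le2\eta,\qquad p=1-\lambda,\quad 0<\lambda\le2\eta. \tag{9}$$

For $\eta<1/(8n)$, all $d_j$ exceed $1/2$. Every aggregate has a positive margin, meaning grade minus $p$, and every non-marginal aggregate has margin at least $\sigma$.

*Reduction to two decisions.* Call a plan *regular* if it mines on schedule, stockpiles all non-marginal ore, and always reclaims as much as possible. We claim that under (9) some optimal plan is regular.

First fix the inflows $z^s$. By summation by parts, NPV is a constant minus $\sum_j\theta_j$ times the total margin left in stock after cycle $j$. Maximal reclamation minimises each stock tonnage, and hence each retained fraction. By induction it minimises each of these stock margins. It is therefore optimal.

Under maximal reclamation, a content vector $z\ge0$ releases $z/\max(1,\|z\|_1)$ in each cycle. This is a Lipschitz function of $z$. Thus NPV equals the undiscounted margin of the stockpiled ore, minus a function of $z^s$ with Lipschitz constant $O_n(\eta)$.

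Let $\Delta$ be the tonnage of non-marginal ore that is not stockpiled. If $\Delta<1$, the last aggregate has been started, so all others are exhausted and at most $\Delta$ tonnes of mining capacity are unused. Cumulative extraction along the chain is then always within $\Delta$ of schedule. Consequently, $z^s$ is within $O_n(\Delta)$ of the inflows of the regular plan that stockpiles the same total of each marginal aggregate. For $\Delta\ge1$ this estimate is trivial.

Passing to that regular plan gains at least $\sigma\Delta-O_n(\eta\Delta)$. This is nonnegative for small $\eta$, proving the claim.

*The objective on regular plans.* Let $\mu\in[0,1]$ and $\nu-\mu\in[0,1]$ be the stockpiled amounts of the two marginal aggregates. Put $u=\mu/(1+\mu)$ and $v=\nu/(1+\nu)$. These coordinates parametrise the regular plans semialgebraically by a compact set $D\subset[0,1/2]\times I$ with nonempty interior.

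Let $B_j$ be the metal minus the ore remaining in stock after cycle $j$. For $1\le k\le n$,

$$
B_k(u)=(1+\eta\mu)u^k+\sigma\sum_{j=1}^{k-1}u^j,\qquad
B_{n+k}(u,v)=(1+B_n(u))v^k+\sigma\sum_{j=1}^{k-1}v^j.
$$

Take $0<\Lambda\le\eta$ and $|\beta_k|,|\beta'_k|\le1/2$, with $\beta_k=0$ for $k>4$ and $\beta'_k=0$ for $k>6$. Set

$$\theta_k=\eta(1+\beta_k),\qquad \theta_{n+k}=\Lambda(1+\beta'_k),\qquad \lambda=\Lambda/d_{2n+1}.$$

These parameters satisfy (9). Each cycle processes one tonne, and the final period processes $\nu$ tonnes. Summation by parts therefore gives

$$NPV=\text{constant}-\eta G_1(u)-\Lambda G_2(u,v), \tag{10}$$

where

$$
G_1=\sum_{k=1}^n(1+\beta_k)B_k-\frac{u}{1-u},\qquad
G_2=\sum_{k=1}^n(1+\beta'_k)B_{n+k}-\frac{v}{1-v}.
$$

The geometric series converges in $C^6(I)$, and $0\le B_n(u)\le2^{1-n}+\sigma$ for $u\le1/2$. We can therefore choose $n,\sigma,\eta$ so that $G_1$ and $G_2(u_0,\cdot)$ have the form required by Lemma 5, with $\tau/2$ in place of $\tau$, for every $u_0\in[0,1/2]$. This completes the choice of the mine.

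*The contradiction.* Suppose that $\mathcal R$ gives the exact optimal value for all parameters in (9). Intersect it with a box containing $S_{NF}$ and take the convex hull. The result is still exact, and it is conic representable by Section 2. Apply Proposition 2 to the regular plans, obtaining $(u_0,v_0)$. We use the magnification

$$u=u_0+\varepsilon^5U,\qquad v=v_0+\varepsilon V.$$

Choose $\gamma>0$ so that $\gamma r$ has leading coefficient $1/100$. The polynomials $\gamma\varepsilon^6r((v-v_0)/\varepsilon)$ converge to $(v-v_0)^6/100$, whose coefficients are at most $1/5$ in absolute value. For small $\varepsilon$, Lemma 5 gives $\beta'$ matching the derivatives of $G_2(u_0,\cdot)$ at $v_0$ to those of this polynomial. The vectors $\beta'$ converge as $\varepsilon\downarrow0$. Define

$$
W(v)=\sum_{k=1}^n(1+\beta'_k)v^k,\qquad
\kappa=\lim_{\varepsilon\downarrow0}\frac{B_n'(u_0)W'(v_0)}{\gamma}>0,\qquad
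\Lambda=\frac{\eta\,\varepsilon^{14}}{100\gamma\kappa^4}.
$$

For small $\varepsilon$ we have $\Lambda\le\eta$, and Lemma 5 also applies to

$$\widetilde G_1=G_1+\frac{\Lambda}{\eta}W(v_0)B_n.$$

Choose $\beta$ to match its derivatives at $u_0$ to those of $(u-u_0)^4/100$.

All economic parameters are now specified. Consider the affine function of the plan

$$g_\varepsilon=r(0)+\frac{NPV(u_0,v_0)-NPV}{\Lambda\gamma\varepsilon^6}.$$

By (10), its value on regular plans is

$$
\begin{aligned}
g_\varepsilon={}&\frac{\eta\big(\widetilde G_1(u)-\widetilde G_1(u_0)\big)}{\Lambda\gamma\varepsilon^6}
+\left[r(0)+\frac{G_2(u_0,v)-G_2(u_0,v_0)}{\gamma\varepsilon^6}\right]\\
&+\frac{\big(B_n(u)-B_n(u_0)\big)\big(W(v)-W(v_0)\big)}{\gamma\varepsilon^6}.
\end{aligned}
$$

The derivatives of $\widetilde G_1$, $G_2$, $B_n$ and $W$ of each fixed order are bounded independently of $\varepsilon$. Taylor's theorem and Lemma 5 give the following local uniform limits and global bounds.

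- The first term tends to $\kappa^4U^4$ and is at least $\kappa^4U^4/2$.
- The second tends to $r(V)$ and is at least $r(V)-V^6/(200\gamma)$, a polynomial with positive leading coefficient.
- The third tends to $\kappa UV$ and is $O(|UV|)$.

Thus the limit is $F(\kappa U,V)$, and (7) holds. For small $\varepsilon$, the function $g_\varepsilon$ is nonnegative on all regular plans. One of these plans is optimal, so $g_\varepsilon\ge0$ on $S_{NF}$. By exactness, $g_\varepsilon\ge0$ on the relaxation as well. Proposition 2 then makes $F(\kappa U,V)$ a sum of squares, contradicting Lemma 1. □

### 4.3 The aggregate tracking formulation

One could try to escape Theorem 3 by admitting further cones. The next result shows how much those cones would have to express.

**Theorem 6.** *Let $C\subset\mathbb R^d$ be nonempty, compact, convex and semialgebraic. For some $T$, the set $C$ is an affine image of a face of $\operatorname{conv}S_{AT}$ for a mine with $N=T$, $R_i=O_i=M_t=P_t=1$, arbitrary metal contents and no precedence constraints. Extraction and stockpile inflows are fixed on this face.*

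*Proof.* We begin with a standard decomposition into elementary equations. The set $C$ is a finite union of basic closed semialgebraic sets. Replacing inequalities by equations with squared slack variables shows that $C$ is the projection of a compact real algebraic set.

Introduce variables for intermediate results, and express products through squares. All equations then have the form

$$\xi_j=\alpha\xi_i+\beta,\qquad \xi_j=\xi_i^2,\qquad\text{or}\qquad \xi_k=\xi_i+\xi_j.$$

Give each addition three fresh consecutive copies of its variables, so that it reads $\xi_k=\xi_{k-1}+\xi_{k+1}$. Call such a $k$ a *middle index*. The solution set $Z\subset\mathbb R^K$ is compact, and its projection onto the $d$ original variables is $C$.

Take $T=5K+4$, and mine aggregate $t$ completely in period $t$. We select a face as follows. Aggregates not designated for stockpiling go to waste.

- In periods 1 and 2, stockpile the aggregate and reclaim nothing.
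- Next come $K$ blocks of five periods. Stockpile in the first four periods of each block. Reclamation is free in the first period and equals one tonne in each of the other four.
- In period $T-1$, reclaim one tonne. Period $T$ empties the stockpile.

Let $\mu_k$ be the tonnage left after the free reclamation in block $k$. The feasible values are exactly $2\ge\mu_1\ge\dots\ge\mu_K\ge1$. With $u_k=\mu_k/(1+\mu_k)$, this becomes

$$2/3\ge u_1\ge\dots\ge u_K\ge1/2. \tag{11}$$

Each arrival in block $k$ multiplies the share of all older material by $u_k$, and it is followed by a reclamation of one tonne. In that tonne, the amount older than any given arrival is a sum of variables $z^{s,p}_{i,t}$. Hence every product of consecutive letters in the word

$$u_1u_1u_1u_1\ u_2u_2u_2u_2\ \cdots\ u_Ku_Ku_Ku_K$$

is an affine function on the face. In particular, this is true of

$$
q(u_j,u_k)^2\prod_{j<l<k}u_l^4
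\qquad\text{and}\qquad
u_k^4\Big(u_{k-1}+u_{k+1}-\frac1{u_k}+\alpha\Big)^2, \tag{12}
$$

where $j<k$, $\alpha\in\mathbb R$, and $q$ has degree at most two in each variable. For the second function, the monomials are $u_{k-1}^iu_k^4u_{k+1}^l$ with $i+l\le2$, together with $u_{k-1}u_k^3$, $u_k^3u_{k+1}$, $u_k^3$ and $u_k^2$.

Fix $2/3>c_1>\dots>c_K>1/2$. Encode $\xi_k$ by $1/u_k=1/c_k+\eta\xi_k$ at middle indices, and by $u_k=c_k+\eta\xi_k$ elsewhere. For small $\eta>0$, all of $Z$ is mapped into (11).

Each addition is now equivalent to the vanishing of a function of the second kind in (12). Apart from its addition, a middle variable occurs only in a copy equation, which we multiply by $u_k$. Every other equation is thus equivalent to the vanishing of a function of the first kind.

The sum of these functions is affine and nonnegative on the face, and the plans on which it vanishes correspond exactly to $Z$. They span a smaller face. The $d$ original variables are affine functions on this face, and they map it onto $\operatorname{conv}C=C$. □

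### 4.4 Mixing without capacities

The pairwise cutting planes of [2, Theorem 15] do not use the capacities. Without capacities the hull is polyhedral, so a finite family of such cuts can be complete. It cannot, however, have a small linear formulation.

Let $X_{N,T}$ be the set of $(z^s,z^{s,p},z^{s,s},f)$ satisfying (5), $z^s\ge0$, $\sum_tz^s_{i,t}\le1$ and $f\in[0,1]^T$, normalised by $f_T=1$.

**Proposition 7.** *The set $\operatorname{conv}X_{N,T}$ is a polytope with vertices in $\{0,1\}$. For even $N$ and $T=\binom N2+2$, each of its linear extended formulations has $2^{\Omega(N)}$ inequalities.*

*Proof.* Solving (5) recursively makes every coordinate affine in $z^s$ and in each $f_t$ separately. As usual for multilinear maps [12], the hull is generated by the points where these arguments are extreme. Those points are binary.

Index the edges of the complete graph on $[N]$ by $t=2,\dots,T-1$. The inequalities $0\le z^{s,p}_{i,t}\le f_t$ and $\sum_tz^{s,p}_{i,t}\le1$ are valid. Consider the face on which $z^{s,p}_{i,t}=f_t$ when $i$ lies on edge $t$, all other $z^{s,p}_{i,t}$ vanish, and $\sum_tz^{s,p}_{i,t}=1$ for every $i$.

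At each vertex of this face, $(f_2,\dots,f_{T-1})$ is the incidence vector of a perfect matching. Every perfect matching occurs: stockpile each aggregate in the period preceding its edge. The face therefore projects onto the perfect matching polytope, whose linear extended formulations need $2^{\Omega(N)}$ inequalities by Rothvoss [13]. □

Theorems 3, 4 and 6 give no lower bound on the size of the error. They are compatible with the convergent branching scheme of [2] and with accurate linear approximations such as those of Moreno *et al.* [11]. They show that no fixed finite conic relaxation can make the error vanish in general.

## A List of notation

| Symbol | Meaning |
|---|---|
| $N,\ T$ | numbers of aggregates and periods |
| $\mathcal P(i)$ | immediate predecessors of aggregate $i$ |
| $R_i,\ O_i,\ A_i$ | rock, ore and metal in aggregate $i$; its grade is $A_i/O_i$, in any fixed unit |
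| $M_t,\ P_t$ | mining and processing capacities |
| $c,\ p,\ m$ | metal price, processing cost and mining cost |
| $\delta_t$ | discount factor of period $t$ |
| $S_{NF},\ S_{AT}$ | feasible sets of the natural and aggregate tracking formulations |
| $F,\ r$ | the polynomials of Lemma 1 |
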